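# A short proof of the linear convergence of the iterative positive thresholding algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative positive thresholding algorithm (IPTA) solves the nonnegative $\ell_1$ regularized least squares problem in $\mathbb R^N$ or $\ell^2$. Suppose that the linear operator $K$ is bounded, the weights have a positive lower bound, and the stepsizes lie in a compact subinterval of $(0,2/\|K\|^2)$. Zhang, Hu, Yu and Wang proved that the IPTA then converges strongly, and that it converges Q-linearly if a positive orthogonal sparsity pattern holds at the limit. We give a short, self-contained proof of both conclusions, in which the sparsity pattern is not needed. The proof uses one Fejér inequality and compactness in finite dimensions, and requires no error bound.

**Keywords.** Nonnegative sparse optimization; Iterative positive thresholding algorithm; Fejér monotonicity; Strong convergence; Q-linear convergence

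## 1. Introduction

Sparse solutions of linear inverse problems are commonly computed by $\ell_1$ regularization, and in many applications the unknown is also nonnegative [7]. To treat finite and infinite dimensions together, let $\ell_N^2$ be $\mathbb R^N$ if $N$ is finite and $\ell^2$ if $N=\infty$, and put $\ell_N^+:=\{u\in\ell_N^2:u\ge0\}$. The problem is

$$\min_{u\in\ell_N^+}\ f(u):=\frac12\|Ku-h\|^2+\sum_{k=1}^N\omega_ku_k. \tag{1}$$

Throughout, $K$ is a bounded linear operator from $\ell_N^2$ to a real Hilbert space $\mathcal H$, $h\in\mathcal H$, and $\omega_k\ge\underline\omega>0$ for every $k$.

Without the sign constraint, the standard method is the iterative soft thresholding algorithm (ISTA), whose strong convergence was proved by Daubechies et al. [6]. Linear rates were obtained under injectivity, complementarity or orthogonality conditions in [5,9,15]. Zhang, Hu, Yu and Wang [16] proposed the IPTA as the counterpart of the ISTA for (1). Their main result [16, Theorem 3.6] states that it converges strongly, and Q-linearly if a positive orthogonal sparsity pattern (POSP) holds at the limit. They derive strong convergence from an $O(1/n)$ estimate for function values [5] and a growth lemma. The rate takes four more lemmas, which follow the error on three blocks of coordinates.

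A second line of work replaces such conditions by error bounds, which go back to Hoffman [10] and were applied to descent methods by Luo and Tseng [12]. In finite dimensions, Bolte et al. [4] obtained an R-linear rate for the ISTA with no condition on the matrix. Bello-Cruz et al. [3] obtained a Q-linear rate, with a line search, through the metric subregularity of polyhedral mappings. For finite-dimensional iterations of a single piecewise affine nonexpansive map, see also [11,14]. The closest work in infinite dimensions is that of Garrigos et al. [8], who proved that the ISTA with constant stepsize converges R-linearly for every bounded operator. They show that the iterates enter a finite-dimensional subspace, and then invoke an error bound for convex piecewise polynomials and a rate theorem for conditioned functions.

In view of these results, it is to be expected that the POSP can be dropped. The contribution of the present paper is the proof. We show that, for stepsizes in a compact subinterval of $(0,2/\|K\|^2)$, the IPTA converges strongly and Q-linearly. Each step reduces the squared distance to the limit $\bar u$ by a fixed multiple of $\|K(u^n-\bar u)\|^2$. So the rate can fail only if the iterates approach $\bar u$ along a direction in $\ker K$. Such a direction leads to another solution, and the iterates would have to move away from that solution in order to reach $\bar u$. This is impossible, because their distance to it never increases.

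The argument needs no block decomposition, convergence rate for function values, error bound or subdifferential calculus, and it relies on no result from the papers above. It does borrow two ideas. The first is the reduction to finitely many coordinates, which appears in [8,9]. The second is that limiting directions of approach are normal to the solution set. This was observed by Rockafellar [13, Theorem 2.3] for the proximal point algorithm and extended to Fejér monotone sequences by Bauschke et al. [2, Theorem 3.1]. What we need of each is proved below in a few lines.

Section 2 records the optimality conditions of (1). Section 3 states the algorithm and proves its strong and linear convergence.

## 2. Notation and preliminary results

We write $K^*$ for the adjoint of $K$, $e_k$ for the $k$th unit vector, and $u_+$ for the coordinatewise positive part of $u$. Sums and inequalities involving $\omega:=(\omega_k)$ are understood coordinatewise.

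The function $f$ is convex and lower semicontinuous on $\ell_N^+$, with $f(0)<\infty$ and $f(u)\ge\underline\omega\|u\|$. Hence a minimizing sequence has a weak cluster point, which solves (1). Fix one solution $z$ and set

$$p:=K^*(Kz-h)+\omega.$$

For every $k$ and every $t\ge-z_k$, we have $0\le f(z+te_k)-f(z)=tp_k+\frac{t^2}2\|Ke_k\|^2$. Taking $t$ small gives

$$p_k\ge0,\qquad\text{and}\qquad p_k=0\ \text{ whenever } z_k>0. \tag{2}$$

Define

$$J:=\{k:p_k=0\},\qquad C:=\{u\in\ell_N^+:u_k=0\text{ for all }k\notin J\},\qquad Z:=\{y\in C:Ky=Kz\}.$$

By (2), $z\in Z$.

**Lemma 2.1.**

(a) *The set $J$ is finite, and there is $\gamma>0$ such that $p_k\ge2\gamma$ for all $k\notin J$.*

(b) *Every point of $Z$ solves (1).*

*Proof.* (a) Since $p-\omega\in\ell_N^2$, we have $p_k\ge\underline\omega/2$ for all but finitely many $k$. Both claims follow, as $p_k>0$ for $k\notin J$.

(b) On $J$, the sequence $\omega$ agrees with $K^*(h-Kz)$. Hence $\sum_k\omega_ku_k=\langle h-Kz,Ku\rangle$ for $u\in C$. So on $C$ the value $f(u)$ depends only on $Ku$, and $f=f(z)$ on $Z$. □

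## 3. Iterative positive thresholding algorithm

The following method was introduced in [16].

**Algorithm IPTA.** Take $u^0\in\ell_N^+$ and constants $0<\underline s\le\bar s$ with $\bar s\|K\|^2<2$. For $n=0,1,\dots$, pick any $s_n\in[\underline s,\bar s]$ and set

$$u^{n+1}:=\big(u^n-s_nK^*(Ku^n-h)-s_n\omega\big)_+. \tag{3}$$

Since $\omega\ge0$, every iterate lies in $\ell_N^+$. The further requirement $\sum_k\omega_ku_k^0<\infty$ of [16] will not be used. We put

$$\delta:=\underline s\,(2-\bar s\|K\|^2)>0.$$

### 3.1. Global convergence of IPTA

We start from the usual Fejér inequality for projected gradient steps (see [1, Chapter 5] for Fejér monotonicity).

**Lemma 3.1.** *Let $\{u^n\}$ be generated by Algorithm IPTA. For every $y\in Z$ and every $n$,*

$$\|u^{n+1}-y\|^2\le\|u^n-y\|^2-\delta\|K(u^n-y)\|^2. \tag{4}$$

*Proof.* Put $x:=u^n-y$. Since $Ky=Kz$, the update (3) reads

$$u^{n+1}=(u^n-s_nK^*Kx-s_np)_+. \tag{5}$$

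Also $y=(y-s_np)_+$, because $y$ and $p$ are nonnegative and have disjoint supports. Applying $|a_+-b_+|\le|a-b|$ in each coordinate gives

$$\|u^{n+1}-y\|^2\le\|x-s_nK^*Kx\|^2\le\|x\|^2-s_n(2-s_n\|K\|^2)\|Kx\|^2,$$

which implies (4). □

**Theorem 3.2.** *Let $\{u^n\}$ be generated by Algorithm IPTA. Then $u^n\in C$ for all large $n$, and $\{u^n\}$ converges strongly to a point $\bar u\in Z$.*

*Proof.* By (4) with $y=z$, the sequence $\{u^n\}$ is bounded and $\sum_n\|K(u^n-z)\|^2<\infty$. Thus $Ku^n\to Kz$. Choose $m$ such that $\|K^*K(u^n-z)\|\le\gamma$ for $n\ge m$. Then (5) with $y=z$ and Lemma 2.1(a) give

$$u_k^{n+1}\le(u_k^n-\underline s\gamma)_+\qquad\text{for all }k\notin J\text{ and }n\ge m.$$

Since $u_k^m\le\|u^m\|$, all these coordinates vanish once $n\ge m+\|u^m\|/(\underline s\gamma)$. That is, $u^n\in C$ for all large $n$.

As $J$ is finite, $C$ is a closed subset of a finite-dimensional space. So a subsequence of $\{u^n\}$ converges strongly to some $\bar u\in C$. Then $K\bar u=Kz$, and hence $\bar u\in Z$. By (4), $\|u^n-\bar u\|$ is nonincreasing, so the whole sequence converges to $\bar u$. □

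### 3.2. Linear convergence of IPTA

For comparison only, we recall the hypothesis of [16]. The POSP holds at $\bar u$ if there is a set $I$ with $\{k\in J:\bar u_k=0\}\subseteq I\subseteq J$ such that $K$ is injective on the vectors supported in $I$, and $\langle Kv,Kw\rangle=0$ whenever $v$ is supported in $I$ and $w$ in $J\setminus I$. It can fail even in two dimensions.

**Example 3.3.** Let $N=2$, $Ku=u_1+u_2$, $h=2$, $\omega=(1,1)$, $s_n=1/2$ and $u^0=(2,0)$. Then $u^n=(1+2^{-n},0)$, $\bar u=(1,0)$ and $J=\{1,2\}$. The choice $I=\{2\}$ violates orthogonality, and the only other choice, $I=J$, violates injectivity. Here $(-1,1)\in\ker K$ is a feasible direction at $\bar u$, but the iterates do not approach along it.

The main theorem contains [16, Theorem 3.6] and does not assume the POSP.

**Theorem 3.4.** *Let $\{u^n\}$ be generated by Algorithm IPTA. Then $\{u^n\}$ converges strongly to a solution $\bar u$ of (1), and there exist $\lambda\in(0,1)$ and $M\in\mathbb N$ such that*

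$$\|u^{n+1}-\bar u\|\le\lambda\|u^n-\bar u\|\qquad\text{for all }n>M.$$

One more lemma is needed. It says that the errors always stay away from $\ker K$, as they do in the example.

**Lemma 3.5.** *Let $\{u^n\}$ and $\bar u$ be as in Theorem 3.2. There exist $c>0$ and $M\in\mathbb N$ such that*

$$\|K(u^n-\bar u)\|\ge c\|u^n-\bar u\|\qquad\text{for all }n>M. \tag{6}$$

*Proof.* Suppose not. Then, along a subsequence, $r_n:=\|u^n-\bar u\|>0$ and the unit vectors $d^n:=(u^n-\bar u)/r_n$ satisfy $Kd^n\to0$. By Theorem 3.2, these vectors are eventually supported in the finite set $J$. So we may assume that they converge to a unit vector $d$, supported in $J$, with $Kd=0$.

Since $u^n\ge0$, we have $d_k\ge0$ whenever $\bar u_k=0$. As $J$ is finite, we can fix $t>0$ so small that $y:=\bar u+td\ge0$. Then $y\in Z$. By (4), $\|u^n-y\|$ is nonincreasing, and its limit is $\|\bar u-y\|=t$. Hence

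$$t^2\le\|u^n-y\|^2=\|r_nd^n-td\|^2=r_n^2-2tr_n\langle d^n,d\rangle+t^2,$$

that is, $2t\langle d^n,d\rangle\le r_n$. Along the subsequence, the left side tends to $2t>0$ and the right side tends to $0$, a contradiction. □

*Proof of Theorem 3.4.* By Theorem 3.2 and Lemma 2.1(b), $\{u^n\}$ converges strongly to a solution $\bar u\in Z$. Take $c$ and $M$ from Lemma 3.5, and decrease $c$ if necessary so that $\delta c^2<1$. For $n>M$, inequality (4) with $y=\bar u$ and (6) give

$$\|u^{n+1}-\bar u\|^2\le(1-\delta c^2)\|u^n-\bar u\|^2.$$

The theorem follows with $\lambda:=\sqrt{1-\delta c^2}$. □

**Remark 1.** (i) In the error bound approach, one would obtain (6) by applying Hoffman's theorem [10] to the polyhedron $Z$ and then using the Fejér estimate $\|u^n-\bar u\|\le2\operatorname{dist}(u^n,Z)$. The proof of Lemma 3.5 replaces both steps. It is short because it concerns only the iterates, and not all points of $C$.

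(ii) Like [16, Theorem 3.6], Theorem 3.4 asserts the existence of $\lambda$ and $M$ for each generated sequence. The compactness argument gives no formula for them.
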